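# Packing Directed Steiner Trees with Constant Congestion When Steiner Paths Have at Most One Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edmonds' branching theorem says that a root with $\lambda$ edge-disjoint paths to every node of a digraph is the root of $\lambda$ edge-disjoint spanning arborescences. We study what remains true when only $k$ terminals must be reached. Logarithmic integrality gaps, which amount to *fractional* packing theorems, are known for quasi-bipartite instances. Friggstad and Sun extended them to instances in which no path of Steiner nodes has two edges.

We prove *integral* packing theorems for both classes. Fix $c\ge 1$. A quasi-bipartite instance has $q$ Steiner trees using each edge at most $c+2$ times once the root has $O(q^{1+1/c}\log^{26}k)$ edge-disjoint paths to each terminal. In the class of Friggstad and Sun, the square of this connectivity suffices. For constant congestion, standard randomized rounding needs connectivity polynomial in $k$. Our proof is existential.

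Some congestion is necessary: quasi-bipartite instances with connectivity $\sqrt{k-1}$ need not have two edge-disjoint Steiner trees. A variant of this example shows that packing edge-disjoint Steiner trees in general digraphs is NP-hard to approximate within $|E|^{1/2-\epsilon}$, matching the exponent of the known algorithm.

**Keywords and phrases** Steiner Tree, Tree Packing, Congestion, Directed Hypergraphs

## 1 Introduction

An instance consists of a digraph $G=(V,E)$, possibly with parallel edges, a root $r$, and a set $X\subseteq V-\{r\}$ of $k\ge2$ terminals. All other nodes are **Steiner nodes**. A **Steiner tree** is an arborescence rooted at $r$ that contains $X$. The instance is **$\lambda$-connected** if $r$ has $\lambda$ edge-disjoint paths to each terminal. A list of trees has **congestion** $h$ if no edge is in more than $h$ of them. The **Steiner depth** is the largest number of edges in a directed walk of Steiner nodes. Instances of depth 0 are called **quasi-bipartite**.

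Without Steiner nodes, a $\lambda$-connected instance has $\lambda$ edge-disjoint trees [8]. Steiner nodes make packing much harder, even if no two are adjacent. The reason is that one edge entering a Steiner node can feed many terminals, so a tree that uses it consumes capacity in many unrelated cuts.

### 1.1 Fractional Packings and Previous Work

The cut relaxation of Directed Steiner Tree asks for $x\ge0$ with $x(\delta^{in}(S))\ge1$ whenever $S\subseteq V-\{r\}$ meets $X$. In a $\lambda$-connected instance, $x\equiv1/\lambda$ is feasible. By duality, an integrality gap of $\alpha$ then gives a fractional packing of $\lambda/\alpha$ trees (see [12, 6]).

**Special Cases**

Friggstad, Könemann and Shadravan [10] proved a gap of $O(\log k)$ for quasi-bipartite instances, and Chan et al. [5] treated higher connectivity requirements. Friggstad and Sun [11] proved the same gap at Steiner depth 1, for the relaxation with indegree constraints. At depth 2 the gap is polynomial [19, 14].

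These results say little about integral packings with constant congestion. Suppose we sample $q$ trees independently from the fractional packing of a quasi-bipartite instance. A union bound gives congestion $h$ only when $\lambda$ is of order $k^{1/h}(q\log k)^{1+1/h}$.

**Integral Packings**

Bang-Jensen, Frank and Jackson [1] extended Edmonds' theorem to instances in which no Steiner node has outdegree larger than its indegree. For packing edge-disjoint Steiner trees in general digraphs, Cheriyan and Salavatipour [6] gave an $O(|E|^{1/2+\epsilon})$-approximation and $|E|^{1/3-\epsilon}$ hardness. See [18] for a survey.

**Undirected Graphs**

Here connectivity $O(q)$ gives $q$ edge-disjoint Steiner trees. This was shown for quasi-bipartite graphs by Frank, Király and Kriesell [9], and in general by Lau [13]. Censor-Hillel et al. [4, 3] decompose node connectivity into disjoint connected dominating sets with a polylogarithmic loss. For disjoint paths, Chuzhoy and Li [7] showed that congestion 2 reduces a polynomial integrality gap to a polylogarithmic one. We know of no earlier result of these kinds for directed quasi-bipartite instances.

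### 1.2 Our Results

▶ **Theorem 1.** *For every integer $c\ge1$ there is a constant $K_c$ such that a $\lambda$-connected instance has $q$ Steiner trees with congestion $c+2$ in each of the following cases.*

*(a) The instance is quasi-bipartite and $\lambda\ge K_c\,q^{1+1/c}\log^{26}k$.*

*(b) The instance has Steiner depth at most 1 and $\lambda\ge K_c\,q^{2+2/c}\log^{52}k$.*

So with congestion 3, polylogarithmic connectivity gives any fixed number of trees. With congestion $O(1/\epsilon)$, a quasi-bipartite instance has $\lambda^{1-\epsilon}/\mathrm{polylog}(k)$ trees, while a cut of size $\lambda$ admits only $O(\lambda/\epsilon)$. For large $c$, part (a) fails at depth 2. The instances of [14] have $\lambda$ polynomial in their size, and admit only $O(h\lambda^{0.96})$ trees with congestion $h$.

Congestion cannot be avoided.

▶ **Theorem 2.** *For every $\lambda\ge 2$ there is a $\lambda$-connected quasi-bipartite instance with $\lambda^2+1$ terminals and no two edge-disjoint Steiner trees. For every $\epsilon>0$, the maximum number of edge-disjoint Steiner trees is NP-hard to approximate within $k^{1/2-\epsilon}$ in quasi-bipartite instances, and within $|E|^{1/2-\epsilon}$ in general instances.*

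The obstruction requires directed cycles.

▶ **Theorem 3.** *An acyclic $\lambda$-connected instance of Steiner depth at most 1 has at least $\frac12\lfloor\lambda/(8\ln 2k)\rfloor$ edge-disjoint Steiner trees.*

Theorems 2 and 3 are proved in the appendices. In Theorem 1 we have not optimized the logarithmic exponents, and we claim no polynomial running time. Congestion 2 remains open, as does linear dependence on $q$.

**Our approach.** We start from an idea in [5, 11]: the beginning of a connecting path is shared and is sampled at random, while the remainder is private. We merge terminals into a hierarchy of clusters, each entered by many disjoint paths called channels. A channel takes the colour of its first edge, and each colour will contain a tree.

Channels from different levels can cross, which would give logarithmic congestion. We remove the crossings by diverting paths, as in Pym's linkage theorem [17]. A diverted path relies on its colour spreading through a cluster, but other paths may block that spreading. The main work is to prevent this. We find weights under which the spreading grows geometrically (Lemma 10). We then cut the paths short until the channels they block have small total weight (Lemma 13).

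## 2 Preliminaries

### 2.1 Reducing to Directed Hypergraphs

A **hyperarc** has one tail and a set of heads. It **enters** a node set $S$ if its tail is outside $S$ and some head is inside. A **path** is a sequence of hyperarcs in which each tail is a head of the preceding hyperarc. A rooted hypergraph is **$\lambda$-connected** if every nonempty set of non-root nodes is entered by at least $\lambda$ hyperarcs. A set of hyperarcs is **spanning** if it contains a path from $r$ to every other node. Menger's theorem applies to hypergraphs, by viewing each hyperarc as a node of capacity one.

▶ **Theorem 4.** *For every $c\ge1$ there is a constant $K'_c$ such that the following holds. A $\lambda$-connected hypergraph with $k\ge2$ non-root nodes and $\lambda\ge K'_c\,q^{1+1/c}\log^{26}k$ has $q$ spanning sets with each hyperarc in at most $c+2$ of them.*

**Proof of Theorem 1.** Delete all edges entering $r$. Following [11], call a Steiner node a *source* if it has an edge to a Steiner node, and a *sink* otherwise. If an edge entering a terminal does not start at a sink, subdivide it with a new sink. Then subdivide every edge $f$ entering a sink with a node $w_f$.

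We process the terminals one at a time, as in [15]. For a terminal $t$, take $\lambda$ edge-disjoint $r$–$t$ paths in the current graph. Each ends with nodes $w_f,s,t$, where $s$ is a sink. Replace the edges entering $t$ by the corresponding $\lambda$ edges $(w_f,t)$, and say that $f$ *owns* the edge $(s,t)$ of its path. Sets not containing $t$ keep their entering edges. Sets containing $t$ but not $r$ are entered by the modified paths. So $\lambda$-connectivity is preserved.

At the end, regard $f$ as a hyperarc whose heads are the terminals adjacent from $w_f$. It represents $f$ and the edges that $f$ owns. Edges entering sources become hyperarcs with one head. Discard the sinks, the hyperarcs without heads, and the sources lacking an incoming or an outgoing hyperarc. At most $k\lambda$ sources remain, and distinct hyperarcs represent disjoint sets of edges. In case (a) there are no sources, so Theorem 4 applies directly.

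For (b), a minimal Steiner tree has at most $3k$ edges. If $\lambda\ge3kq$, we can therefore remove $q$ disjoint trees greedily. Otherwise $q^2\le\lambda<3kq$, so the hypergraph has $O(k^3)$ nodes. Let $\ell=\lfloor\sqrt\lambda\rfloor$, and call a source *small* if its indegree is below $\ell$. At each small source, fuse all outgoing hyperarcs into one, and replace each incoming edge by $\ell$ parallel copies.

The result is $\ell$-connected. A nonempty set consisting only of sources is entered at least $\ell$ times. A set containing a terminal was entered by $\lambda$ disjoint paths, and each new hyperarc accounts for at most $\ell$ of them.

Now apply Theorem 4. When translating a spanning set back to $G$, include the edges entering a small source only if its fused hyperarc is present. All terminals remain reachable. The presence of each edge is determined by a single hyperarc, so the congestion is at most $c+2$. ◀

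Theorem 4 also gives a directed counterpart, with congestion, of the decompositions in [4, 3].

▶ **Corollary 5.** *Let a digraph have $n\ge3$ nodes, and let $\kappa\ge K'_c\,q^{1+1/c}\log^{26}n$. Suppose every node $v\ne r$ is an out-neighbour of $r$ or has $\kappa$ internally disjoint paths from $r$. Then there are $q$ spanning arborescences rooted at $r$ such that each $v\neq r$ is a leaf in all but at most $c+2$ of them.*

**Proof.** Give each node one hyperarc to all its out-neighbours, and take $\kappa$ copies of the root's hyperarc. This hypergraph is $\kappa$-connected. ◀

### 2.2 Parameters

The rest of the paper proves Theorem 4. A minimal spanning set has at most $k$ hyperarcs, so greedy removal works if $\lambda\ge kq$. We may thus assume $q<k^c$.

Let $L=\lceil K\log_2(kq)\rceil$, where $K$ is a large constant depending on $c$. Then $L=O(\log k)$, and $L$ may be assumed to exceed any given function of $c$. Set
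$$\theta=L^{-3},\qquad m=L^{-9}q^{-1/c},\qquad M=\lceil L^{22}q^{1+1/c}\rceil,$$
$$B_j=L^8q^{(c+1-j)/c}\quad(1\le j\le c),\qquad B=\sum_jB_j\le cL^8q .$$
With a suitable $K'_c$ we have
$$\lambda\ge(6L^3+1)M,\qquad m\theta M>(L+3)B,\qquad \theta M\ge146LB. \tag{1}$$

We use the following Chernoff bound [16]. A sum of independent indicators with mean at most $R/6$ is at least $R$ with probability at most $2^{-R}$.

## 3 The Cluster Hierarchy

We maintain a partition of the nodes into **clusters**. It starts with singletons, and we merge clusters until one remains. The clusters that are merged to form $C$ are its **children**.

Each cluster not containing $r$ has $M$ **ports**, which are distinct hyperarcs with tails in the cluster. For a singleton, we add $M$ artificial loops and use these. Loops affect neither cuts nor reachability.

### 3.1 Channels

A **channel** of $C$ is a path that ends with a port of $C$, whose first tail is outside $C$, and whose other tails are inside $C$. Its first hyperarc is its **entry**, and the rest is its **body**. We call $C$ its **target**.

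▶ **Lemma 6.** *When a cluster $C\not\ni r$ is created, it can be given $M$ hyperarc-disjoint channels that share at most $\theta M$ entries with the channels of any earlier cluster.*

**Proof.** Let $w=6L^3$. After the ports of $C$ are deleted, the hypergraph is still $wM$-connected by (1). So there are $wM$ disjoint paths from $r$, with $w$ of them assigned to each port and ending at its tail. Trim each path to start with its last hyperarc whose tail is outside $C$.

For each port, independently choose one of its $w$ paths uniformly at random, and append the port. The expected number of entries shared with a given cluster is at most $M/w=\theta M/6$. There are at most $2k$ earlier clusters, so the Chernoff bound shows that a good choice exists. ◀

We create the singletons one at a time, so the lemma covers them too. From now on, "channel" means one of these chosen channels.

The **origin** of a hyperarc is the current cluster containing its tail. The origin of a channel is that of its entry. For a cluster $v$ and a set $S$ of current clusters, let $n_v(S)$ count the channels of $v$ with origin in $S$. Let $\|S\|$ be the total number of nodes in the clusters of $S$.

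### 3.2 Choosing What to Merge

Suppose some cluster $v$ has more than $M/2$ channels whose origin is the cluster $x$ containing $r$. Then we merge $A=\{x,v\}$. This is a merge of **type I** with **centre** $x$.

Otherwise, let $A$ initially consist of all clusters not containing $r$, and put $\Gamma=1/(4L)$. We want the following property.

($\star$) *Every nonempty $A'\subset A$ with $\|A'\|\le\frac23\|A\|$ contains some $v$ with $n_v(A-A')>\Gamma M$.*

While some $A'$ violates ($\star$), replace $A$ by $A'$. This happens at most $L$ times. At the end $n_v(A)\ge M/4$ for all $v\in A$, so $|A|\ge2$. We merge $A$ into a cluster $C$. It remains to choose the ports of $C$.

Call $S\subseteq A$ **thin** if $n_v(S)\le\theta M$ for all $v\in A-S$, and **proper** if $S\ne A$. Applying ($\star$) to $A-S$ shows that
$$\|S\|<\tfrac13\|A\|\quad\text{for every proper thin }S. \tag{2}$$
The **closure** $\mathrm{cl}(R)$ is the smallest thin superset of $R$. It is obtained by repeatedly adding a cluster with more than $\theta M$ channels originating in the current set.

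If $\mathrm{cl}(\{x\})=A$ for some $x\in A$, the merge is again of **type I** with centre $x$, and $C$ inherits the ports of $x$. By (2), any member of $A$ with at least $\|A\|/3$ nodes is eligible as the centre. We choose such a member if there is one.

For the next two lemmas, assume that no singleton has closure $A$. For a hyperarc $e$ with origin in $A$, let $N(e)$ be the set of $v\in A$ that have a channel with entry $e$.

▷ **Claim 7.** *If $Z$ is a set of at most $M$ hyperarcs, then fewer than $32L$ members of $A$ have more than $\Gamma M/4$ entries in $Z$.*

Proof. By Lemma 6, any $32L$ such clusters would have more than $2M-\binom{32L}{2}\theta M\ge M$ distinct entries in $Z$. ◁

▶ **Lemma 8.** *Let $|Z|\le M$, and let $n^Z_v(S)$ count only channels whose entries are not in $Z$. There is a nonzero $\nu:A\to\mathbb R_{\ge0}$ such that every proper thin $S$ satisfies*
$$\sum_{v\in A-S}\nu(v)\,n_v^Z(S)\ \ge\ \theta M\,\nu(S).$$

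**Proof.** Suppose not. By the minimax theorem there is a random proper thin set $S$ such that
$$\mathbf E\big[\mathbf 1_{v\notin S}\,n_v^Z(S)\big]<\theta M\cdot\mathbf{Pr}[v\in S]\qquad\text{for all }v\in A. \tag{3}$$
We use a random covering order in the manner of [2]. Draw independent copies $S_1,S_2,\dots$ of $S$. Let $W_v$ be the sum of $n^Z_v(S_i)/(\theta M)$ over the sets drawn before the first one that contains $v$.

▷ **Claim 9.** *With positive probability, $W_v\le 2L$ for all $v\in A$.*

Proof. Let $p=\mathbf{Pr}[v\in S]$, which is positive by (3), and let $\xi=n_v^Z(S)/(\theta M)$. If $v\notin S$ then $\xi\le1$, so $(3/2)^\xi\le1+\xi/2$. By (3), $\mathbf E[\mathbf 1_{v\notin S}(3/2)^\xi]\le1-p/2$. Hence
$$\mathbf E[(3/2)^{W_v}]\le p\sum_{i\ge0}(1-p/2)^i=2 .$$
Markov's inequality gives $\mathbf{Pr}[W_v>2L]\le2(2/3)^{2L}<1/k$. ◁

Fix such a sequence that covers $A$. In front of it, place $\mathrm{cl}(\{y\})$ for each of the fewer than $32L$ clusters $y$ from Claim 7. All sets in the sequence are proper and thin.

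Consider the last set that covers something new, and let $A'$ be the part that it newly covers. By (2), $\|A'\|<\|A\|/3$. The earlier sets cover $A-A'$ and avoid $A'$.

Let $v\in A'$. If the last set is one of the closures, then $n_v(A-A')\le32L\theta M$. Otherwise $v$ has at most $\Gamma M/4$ entries in $Z$, and
$$n_v(A-A')\le32L\theta M+\Gamma M/4+2L\theta M .$$
Both bounds are at most $\Gamma M$, contradicting ($\star$). ◀

▶ **Lemma 10.** *There are weights $\mu:A\to[0,m]$ such that every proper thin $S$ satisfies*
$$\sum_{e\text{ with origin in }S}\min\{1,\ \mu(N(e)-S)\}\ \ge\ \theta M\,\mu(S), \tag{4}$$
*and one of the following holds:*

- *(type II) some $x\in A$ has $\mu(x)=m$;*
- *(type III) at least $M$ hyperarcs $e$ with origin in $A$ have $\mu(N(e))\ge1$.*

**Proof.** The solutions of (4) in $[0,m]^A$ form a compact set containing $0$. Take one that maximizes $\mu(A)$, and suppose neither alternative holds. Apply Lemma 8 to $Z=\{e:\mu(N(e))\ge1\}$. For small $\delta>0$, passing to $\mu+\delta\nu$ increases each term with $e\notin Z$ by exactly $\delta\nu(N(e)-S)$, and decreases no term. So $\mu+\delta\nu$ is a solution of larger total weight, a contradiction. ◀

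Fix one alternative that holds. In type II, $x$ is the **centre** and $C$ inherits its ports. In type III, the ports of $C$ are $M$ hyperarcs with $\mu(N(e))\ge1$. In both types, the **weight** of a channel of a child is the weight of its target.

Call a child **paying** unless it is the centre of a type I merge.

▶ **Lemma 11.** *A chain of nested clusters contains at most $L$ paying clusters.*

**Proof.** If the parent does not contain $r$, a paying child has at most two thirds of its nodes, by (2) and the choice of centre. At most one paying cluster in the chain has a parent containing $r$. ◀

## 4 The Packing Procedure

Each hyperarc will receive one random colour of its own. It may also be used once in each of the **layers** $0,1,\dots,c$. We decide all uses of layers before drawing any colour.

A **move** is a hyperarc together with a layer. A move may be declared a **jump over** one or more clusters that contain its tail. This is a promise, redeemed in Lemma 17, that the colour of the move spreads from its tail to the whole cluster. A **port jump** over $C$ is a jump over $C$ that uses a port of $C$ in a positive layer.

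A **route** is a sequence of moves. The tail of each move after the first must be a head of the preceding move, or lie in a cluster over which the preceding move jumps. A route has three attributes:

- a layer $j\ge1$, such that all its moves are in layer $j$ or layer 0;
- a hyperarc called its **seed**, whose colour it will take;
- a cluster called its **home**.

To **launch** a channel of $v$ is to create a route with home $v$ that consists of the body of the channel, ending in a port jump over $v$.

We start with no routes and process the non-singleton clusters, parents before children. We maintain four invariants.

- **(I1)** No hyperarc is used by two moves in the same positive layer. A hyperarc is *assigned* in layer 0 at most once, permanently, to a seed. A move in layer 0 uses a hyperarc assigned to the seed of its route.
- **(I2)** A route keeps its first tail and its last move. Its tails, and the clusters it jumps over, are inside its home.
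- **(I3)** Every home is a paying cluster, and is the home of at most $B_j/L$ routes of layer $j$.
- **(I4)** Processing $C$ assigns only hyperarcs with tails in $C$. It assigns at most $B$ with tails in any one child, and none if $C$ has type I.

Suppose we are about to process $C$, whose set of children is $A$. Every route with a tail in $C$ has a home containing $C$. By Lemma 11, there are at most $B_j$ such routes of layer $j$, and at most $LB$ assigned hyperarcs have tails in $C$. All existing jumps over $C$ are port jumps.

A channel of a child $v$ is **touched in layer $j\ge1$** if some move uses its body in that layer. Its **contact** in layer $j$ is the one among these moves that is furthest along the body. The channel is **free** if it is touched in no positive layer.

Let $a$ be a contact, and let $g$ be a later move of the same route. To **divert from $a$ to $g$**, we delete $a$ and all moves strictly between $a$ and $g$. In their place we put the part of the body from the hyperarc of $a$ onward, in the same layer, ending in a port jump over $v$. This respects (I1), and no channel of a child becomes newly touched in any layer.

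### Step 1 – Uncrossing

In each route that has a jump over $C$, delete the moves strictly between the first such jump and the last move with tail in $C$.

Then repeat the following while possible. Take a contact $a$ on a channel of a child $v$, and let $g$ be the last move of its route with tail in $v$. If $g\ne a$, divert from $a$ to $g$, unless $a$ uses the port of the channel and is immediately followed by $g$.

▶ **Lemma 12.** *Step 1 terminates, and leaves each child with at most $2B$ channels that are not free.*

**Proof.** Call a move in a positive layer *settled* if it uses the body of a channel of a child, and its route then follows that body to the port in the same layer. A diversion creates no unsettled move. If $a$ does not use the port, then $a$ was unsettled, so the number of unsettled moves drops. Otherwise the total number of moves drops. So the process ends.

At the end, every contact in $v$ is the last move of its route with tail in $v$, or is the move just before that one. So each route has at most two contacts in $v$. ◀

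If $C$ has type I, go to Step 5.

### Step 2 – Cutting Routes Short

For $S\subseteq A$, let $d(S)$ be the number of unassigned hyperarcs with origin in $S$ that are entries of free channels with targets in $A-S$. This is a hypergraph cut function, so it is submodular. A multiset $Q$ of children is **linked** if $|Q\cap S|\le d(S)$ for every proper $S$, counting multiplicities.

Some routes will receive a **mark**. A mark is a port jump over a child, followed by a temporary gap that Step 3 closes. Let $Q$ be the multiset of these children, initially empty.

Repeat the following while possible. Take a contact $a$ on a channel of a child $v$ such that $Q+v$ is linked. Require that $a$ is neither a mark nor the last move $g$ of its route with tail in $C$. Divert from $a$ to $g$, and mark the new port jump.

The diversion deletes any previous mark of that route, so $|Q|\le B$. Free channels remain free, so $Q$ remains linked.

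▶ **Lemma 13.** *Step 2 terminates. At its end there is a set $S^*\subseteq A$ with $\mu(S^*)<m$ and the following property. For each $j$, at most $2B_j$ channels with targets in $A-S^*$ are touched in layer $j$.*

**Proof.** Termination follows as in Lemma 12. The only diversion that reduces neither quantity used there is one that marks a previously unmarked route.

Call a proper set $S$ *tight* if $|Q\cap S|=d(S)$. For tight $S$ and $v\in A-S$ we have $n_v(S)\le B+LB+2B\le\theta M$. So tight sets are thin. By (2), the union of two tight sets is proper, and by submodularity it is tight. Hence the union $S^*$ of all tight sets is tight.

If $v\in A-S^*$, then $Q+v$ is linked. So every contact on a channel of $v$ is a mark, or is the last move of its route with tail in $C$. There are at most $2B_j$ such moves in layer $j$.

Finally, consider a hyperarc $e$ with origin in $S^*$ and $N(e)\not\subseteq S^*$. It is counted by $d(S^*)$, or is assigned, or is the entry of a touched channel with target in $A-S^*$. There are at most $(L+3)B$ such hyperarcs. By (4) and (1), $\mu(S^*)\le(L+3)B/(\theta M)<m$. ◀

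### Step 3 – Closing the Gaps

Form a network on $A$ in which one can pass from the origin of a free channel to its target. Give each unassigned hyperarc capacity one, and each assigned hyperarc capacity zero.

In type II, linkedness is exactly the cut condition for sending one unit from each element of $Q$ to the centre. In type III we instead send these units to distinct unassigned ports of $C$. The one additional cut, $S=A$, has capacity at least $M-LB\ge B$.

So each marked route $P$ obtains a **connector**. This is a sequence of distinct children $v_0,\dots,v_n$, starting at the child of its mark, with a free channel $o_i$ from $v_{i-1}$ to $v_i$ for each $i\ge1$. In type II, $v_n$ is the centre. In type III, the connector ends with a port of $C$ whose origin is $v_n$. Over all connectors, the entries and final ports are distinct and unassigned.

Split $o_1,o_2,\dots$ greedily into consecutive **blocks** of weight in $[m,2m)$, and a remainder of weight below $m$. The connector is **long** if it has at least $36L$ blocks, and **short** otherwise.

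To *append* $o_i$ to $P$, we add moves at the gap: first the entry of $o_i$ in layer 0, and then its body in the layer of $P$, ending in a port jump over $v_i$. Every hyperarc that we use in layer 0 for $P$ is assigned to the seed of $P$.

- **Long connector.** Choose one of its first $36L$ blocks, say $o_i,\dots,o_{i'}$. Append $o_1,\dots,o_{i-1}$. Then add the entry of $o_i$ in layer 0 as a jump over $C$. Assign the other entries of the block to the seed of $P$ as well. Launch every channel of the block, with the layer and seed of $P$.
- **Short connector, type II.** Append all its channels. Declare the final port jump over the centre to be a jump over $C$ as well.
- **Short connector, type III.** Append all its channels. Then add its final port in layer 0 as a jump over $C$.

In each case the gap is closed, because the move following it has its tail in $C$.

### Step 4 – Serving the Ports

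This step applies only in type III. An **occupant** is a port jump over $C$, or the final move of a short connector. Each port has at most $c+1$ occupants, one per layer.

A port $e$ is the entry of channels of children of total weight at least 1. Call $e$ **$j$-damaged** if those among them that are touched in layer $j$ at the end of Step 2 have weight more than $1/2$. Since $\mu(S^*)<m\le 1/4$, this requires more than $1/(4m)$ touched channels with targets outside $S^*$. By Lemma 13,
$$\text{at most }8mB_j\text{ ports are }j\text{-damaged.} \tag{5}$$
As $8mB_c=8/L<1$, no port is $c$-damaged.

Consider an occupant of $e$ in a route of layer $i$. Let $j\ge i$ be least such that $e$ is not $j$-damaged. Among the channels with entry $e$ that are untouched in layer $j$ and lie on no connector, reserve $36L$ disjoint blocks of weight in $[m,2m)$.

We make the reservations of different occupants disjoint. This is possible because at most one channel with entry $e$ lies on a connector, and $(c+1)72Lm+m\le1/2$.

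Choose one of the reserved blocks. Launch its channels in layer $j$, with the seed of the occupant's route.

### Step 5 – Sampling Channels

A channel of a child is **idle** if it is still free after the preceding steps. **Select** each idle channel of each paying child independently with probability
$$s=\frac{B_1}{12LM}\le m .$$
Launch each selected channel in layer 1, with its own entry as the seed. Abort if some child has at least $B_1/(2L)$ selected channels.

Finally, if $C$ has a centre $x$, declare every port jump over $C$ to be a port jump over $x$ as well.

### 4.1 Analysis of the Loads

Invariants (I1), (I2) and (I4) follow directly from the construction. For (I4), note that a connector visits each child at most once. The next lemma gives (I3) whenever we do not abort.

▶ **Lemma 14.** *The blocks in Steps 3 and 4 can be chosen so that these steps launch at most $B_j/(2L)$ channels of each child in each layer $j$.*

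**Proof.** After Step 1, a jump over $C$ is the last move of its route with tail in $C$, or is the move just before that one. Marking a route removes the second possibility, and Step 3 then adds one jump over $C$. So each route is responsible for at most two choices of a block.

Routes of layer $j$ therefore account for at most $2B_j$ choices. A route of a lower layer launches in layer $j$ only at a $(j-1)$-damaged port. By (5), this accounts for at most $8(c+1)mB_{j-1}\le B_j$ further choices.

Make all choices uniformly and independently. The $36L$ candidate blocks of one choice have distinct targets throughout. So the expected number of launches at a given child in layer $j$ is at most $3B_j/(36L)$. The Chernoff bound and a union bound over at most $ck$ pairs show that a good outcome exists. ◀

▶ **Lemma 15.** *Each child has at most $5B$ channels that are not idle. In types II and III, the channels of children that are not idle have total weight at most $73LBm$.*

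**Proof.** A child has at most $2B$ channels touched after Step 2, at most $B$ used in Step 3, and at most $2B$ used in Step 4.

Channels touched after Step 2 have weight at most $2Bm$ outside $S^*$, and at most $2B\mu(S^*)\le2Bm$ inside it. Step 3 uses weight at most $72Lm$ per connector. Step 4 uses weight at most $2m$ per occupant. The total is at most $(72L+8)Bm$. ◀

### 4.2 Success Probability

Now give every hyperarc an independent uniform colour in $\{1,\dots,q\}$. A route has the colour of its seed. Let $H_\gamma$ consist of

- the hyperarcs of colour $\gamma$;
- the hyperarcs assigned in layer 0 to a seed of colour $\gamma$;
- the hyperarcs used in positive layers by the final routes of colour $\gamma$.

By (I1), each hyperarc is in at most $c+2$ of the sets $H_\gamma$. We show that with positive probability they are all spanning.

Fix a cluster $C$ with children $A$, and a colour $\gamma$. A channel of a child is **open** if it was selected and its entry has colour $\gamma$. A set $R\subseteq A$ **spreads** if every child can be reached from $R$ by passing from origins to targets of open channels.

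The **starting sets** of $C$ are $\{x\}$, if there is a centre $x$, and the target sets of the chosen blocks. There are at most $2B+1$ of them. In types II and III, each has weight at least $m$.

▶ **Lemma 16.** *Condition on the procedure up to the beginning of Step 5 for $C$. A given starting set fails to spread with probability at most $2000kL\cdot2^{-L}$.*

**Proof.** The conditioning reveals no colours and none of the selections made for $C$.

We use $\rho=2000L$ independent rounds. In a round, each hyperarc is *lit* with some probability $p_1\le1/(q\rho)$, and each channel eligible for selection is *picked* with probability $p_2=s/\rho$. We can couple the rounds with the procedure so that every lit hyperarc has colour $\gamma$ and every picked channel is selected. A channel *fires* if it is picked and its entry is lit in the same round. It is then open. We alternate two kinds of rounds, beginning with a closure round.

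**Closure rounds.** Take $p_1=1/(q\rho)$, and let $R$ be the current set. Order $\mathrm{cl}(R)-R$ as in the definition of closure. By Lemma 15 and (1), each member has at least $\theta M/2$ idle channels originating in $R$ or in earlier members. These have distinct entries. So the probability that none fires is at most
$$\exp(-p_1p_2\theta M/2)=\exp\big(-L^4/(24\rho^2)\big)\le2^{-L}.$$
Thus we reach $\mathrm{cl}(R)$ except with probability $k2^{-L}$. In type I, one such round proves the lemma.

**Growth rounds.** Suppose the current set $S$ is proper and thin, with $\mu(S)\ge m$. Choose $p_1$ so that $p_1p_2=1/(\theta M)$. Then $p_1=12\rho/(L^4q)\le1/(q\rho)$, as required.

Removing the channels that are not idle reduces the left side of (4) by at most $73LBm\le\theta M\mu(S)/2$. So for each hyperarc $e$ with origin in $S$, we can choose a set of idle channels with entry $e$ and targets in $A-S$, of weight $w_e\le2$, such that
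$$\omega:=\frac1{\theta M}\sum_ew_e\ \ge\ \frac{\mu(S)}2 .$$

Let $W$ be the total weight of the chosen channels that fire. Let $Y\le W$ be the weight of the set of their targets. Then $\mathbf E[W]=\omega$.

Each target has at most $\theta M$ chosen channels, and they fire independently. Since $1-e^{-z}\ge z/2$ on $[0,1]$, we get $\mathbf E[Y]\ge\omega/2$.

Different entries contribute independently to $W$. Using $p_2\le m\le2\omega$,
$$\mathbf{Var}[W]\le\sum_ep_1\big(p_2mw_e+p_2^2w_e^2\big)\le3m\omega\le6\omega^2 .$$
So $\mathbf E[Y^2]\le7\omega^2$. The Paley–Zygmund inequality gives $\mathbf{Pr}[Y\ge\mu(S)/8]\ge1/112$.

Hence each growth round multiplies the current weight by at least $9/8$ with conditional probability at least $1/112$. As $\mu(A)\le km$, fewer than $L$ such successes are possible. The probability that $1000L$ trials of this kind give fewer than $L$ successes is at most $2^{-L}$. Adding the failure probabilities of the $1000L$ closure rounds finishes the proof. ◀

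A given child causes an abort with probability at most $2^{-B_1/(2L)}\le2^{-L}$. There are at most $2k$ children, and at most $kq(2B+1)$ triples of a cluster, a colour and a starting set. So the total failure probability is $O(ck^2q^2L^9)\cdot2^{-L}<1$. Fix an outcome with no abort, in which every starting set spreads in every colour.

▶ **Lemma 17.** *If a final route of colour $\gamma$ contains a jump over $C$, then the tail of that jump reaches all of $C$ in $H_\gamma$.*

**Proof.** We use induction on $|C|$. The claim is trivial for singletons.

By (I2) and induction, the first tail of any route of colour $\gamma$ whose home is a child $v$ reaches all of $v$. That first tail is a head of the entry of the launched channel. So if the origin of an open channel is entirely reached, its target is too. It therefore suffices to reach every child in one starting set.

No jump over $C$ is created after $C$ is processed. So our jump was present at the end of that processing, and it is of one of three kinds.

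- It is also a jump over the centre. Then it reaches the whole centre, by induction.
- It came from a long connector. The entries of the chosen block are in $H_\gamma$, and its channels were launched with the same seed. So the targets of the block are reached one after another.
- It is an occupant. Its port is in $H_\gamma$ and is the entry of every channel in its chosen block. These channels were launched with the same seed, so their targets are reached.

In each case a starting set is reached. ◀

**Proof of Theorem 4.** The clusters containing $r$ form a chain from $\{r\}$ to the whole node set, and each is the centre of the next. Suppose $r$ reaches one of them entirely in $H_\gamma$. That centre spreads. By Lemma 17 and (I2), reaching the origin of an open channel gives its whole target. So $r$ reaches all of the next cluster in the chain. Hence every $H_\gamma$ is spanning, and it remains so when the artificial loops are removed. ◀

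## A Proof of Theorem 2

**Proof.** We describe hypergraphs. To obtain a quasi-bipartite instance, make every non-root node a terminal. Replace each hyperarc by a Steiner node with one edge from its tail and edges to its heads. Disjoint spanning sets then correspond to edge-disjoint Steiner trees.

Take $\lambda$ internally disjoint paths from $r$ to a node $t$, each with $\lambda$ hyperarcs. Add $\lambda$ parallel arcs from $t$ to every inner node. Add a node $z_i$ as a further head of every hyperarc on path $i$. There are $\lambda^2+1$ non-root nodes.

This hypergraph is $\lambda$-connected. A set containing $t$ is entered by all the paths. A set containing an inner node but not $t$ is entered by $\lambda$ parallel arcs. Any other nonempty set of non-root nodes consists of nodes $z_i$, and is entered by all hyperarcs of a path.

To reach $t$, a spanning set must contain some path $i$ entirely. No set disjoint from it can reach $z_i$.

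For hardness, take a 3-SAT formula with $n$ variables and $p$ clauses. Replace each path by a chain of $n$ links, one for each variable. A link consists of two parallel segments of $\lambda$ hyperarcs, one for each literal. Keep the parallel arcs from $t$ to all inner nodes. For each chain $i$ and clause $D$, add a node $z_{i,D}$ as a head of all hyperarcs of chain $i$ in the segments of the literals of $D$.

If the formula is satisfiable, there are $\lambda$ disjoint spanning sets. The $i$-th consists of the false segments of chain $i$, the $i$-th arc from $t$ to each inner node, and the $i$-th hyperarc of every true segment of every chain.

Suppose the formula is unsatisfiable. A spanning set must traverse some chain $i$. Declare the traversed literals false. Some clause $D$ is then falsified, so the set contains every hyperarc entering $z_{i,D}$. Hence there are no two disjoint spanning sets.

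We have $k=O(\lambda^2np)$, so taking $\lambda=(np)^{\lceil1/\epsilon\rceil}$ gives the first hardness bound. For the second, make the inner nodes Steiner nodes, and keep only one edge from $t$ to each. Both arguments still apply, because an inner node is the tail of at most one hyperarc in a true segment. Now $|E|=O(\lambda^2np)$. ◀

## B Proof of Theorem 3

**Proof.** Let $q=\lfloor\lambda/(8\ln2k)\rfloor$, and assume $q\ge1$. For each terminal $t$, take $\lambda$ edge-disjoint $r$–$t$ paths. Keep the part of each path from its last node in $X\cup\{r\}$ before $t$. Each part has at most three edges.

Colour the edges leaving $X\cup\{r\}$ independently and uniformly with $q$ colours. Each edge $(a,b)$ between Steiner nodes copies the colour of a uniformly random edge entering $a$, if there is one. This adapts the conditional sampling in [11]. The last edge of each part with two or three edges copies the colour of the edge before it.

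Fix a terminal $t$ and a colour $\gamma$. If at least half the parts for $t$ have at most two edges, their colours are independent. They then all miss $\gamma$ with probability at most $e^{-\lambda/(2q)}$.

Otherwise, let $n_a$ be the number of three-edge parts whose middle edge leaves $a$. The indegree of $a$ is at least $n_a$. So each of the first $\lceil n_a/2\rceil$ middle edges copies from a new incoming edge with conditional probability at least $1/2$. These parts therefore all miss $\gamma$ with probability at most $(1-\frac1{2q})^{n_a/2}$. The events for different nodes $a$ are independent.

In both cases, $t$ has no entering edge of colour $\gamma$ with probability at most $e^{-\lambda/(8q)}\le1/(2k)$. So in some outcome, at least $q/2$ colours enter every terminal. Every coloured edge ends a monochromatic path that starts in $X\cup\{r\}$. Since $G$ is acyclic, each of these colours contains a Steiner tree. ◀
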